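# Selection Bias as Noise: Optimal Regression under Filters That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Must a selection filter be learned before it can be corrected? We show that in the standard Gaussian models of selection it need not be. We consider outcomes that are recorded when a Boolean combination of noisy threshold tests is passed. This covers Heckman's model, the extended Roy model, and auctions with selective entry. Apart from a Gaussian component in the shocks, we assume only boundedness. The regression function, the thresholds, and unobserved confounders may depend on the covariates and on each other in any way. There is no instrument, and the filter cannot be estimated at any uniform rate.

If every test is correlated with the outcome shock, we construct an efficient randomized map that turns $n$ censored samples into $n$ uncensored ones. The price is independent Gaussian noise of size $n^{O(1/\log\log n)}$. The map never looks at the covariates, and any regression algorithm can be run on its output. We prove that this price is optimal, and we classify all mechanisms: according to a linear-independence condition, the minimax error for the mean outcome is either $n^{-1/2+\Theta(1/\log\log n)}$ or at least inverse polylogarithmic. When the covariance of the shocks and the Boolean rule are unknown, constantly many calls to a regression algorithm at noise level $n^\gamma$ suffice, for any $\gamma>0$.

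## 1 Introduction

Whether an outcome is recorded often depends on the outcome itself. Wages are seen for people who choose to work, valuations for bidders who choose to enter, and luminosities for objects bright enough to be detected. Since Heckman [Hec79], the standard remedy has had two steps: estimate how selection varies with the covariates, and use this estimate to correct the regression. Semiparametric methods [AP93, DNV03] and double machine learning [CCD+18] allow more flexible first steps. They still need the first step to be accurate.

Kher, Lee, Mehrotra, and Zampetakis [KLMZ26] recently questioned this template. They characterized when a regression function is identified under selection. They also gave an example, built on one-sided noise, in which it can be estimated although the filter is not identified. Their general estimator, however, fits the whole censored distribution. Its sample bound grows with the covering number of the class of filters, and its computation is left to a density-estimation oracle. This leads to the following question.

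> *In the classical selection models, can we regress almost as accurately and efficiently as with uncensored data, even when the filter is too complex to learn?*

Such filters arise in the main applications of the theory.

1. **Labor Supply:** The decision to work depends on family circumstances, taxes, and benefit rules. It can be far more irregular than the wage equation.
2. **Occupational Choice:** Workers compare earnings together with unobserved tastes. The tastes have an unknown distribution and may be related to ability.
3. **Auction Entry:** A bidder's cutoff is set by private costs and by an equilibrium that changes from one auction to the next.

### 1.1 Our Contributions

In our model a unit has an outcome $Y$ and $r$ unobserved scores $T_1,\dots,T_r$. The outcome is recorded when the signs of the scores satisfy a Boolean rule. The vector $(Y,T)$ is the sum of a Gaussian shock and a bounded *type*, whose joint law with the covariates $X$ is arbitrary. The target is $f^\star(x)=\mathbb E[Y\mid X=x]$. We call the shock covariance and the rule the *mechanism*.

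**Main Result (Section 4).** Suppose that the shock of every score is correlated with the shock of the outcome. We give a map that, applied separately to each of $n$ censored samples, produces samples within total variation $1/n$ of
$$\big(X_i,\;Y_i+V G_i\big)_{i\le n},\qquad G_i\sim\mathcal N(0,1),\qquad V=n^{O(1/\log\log n)}.$$
These are uncensored data with a little more noise. The exponent of $V$ is optimal up to a constant factor for every such mechanism.

More generally, Condition 1 determines exactly which mechanisms admit such a map. When it fails, even the mean of $Y$ cannot be estimated at any polynomial rate (Theorem 4.1). We also treat unknown mechanisms, without having to identify them (Theorem 4.8).

**Applications (Section 5).** For any $\gamma>0$, linear regression in $d$ dimensions is possible in polynomial time with error $\sqrt d\,n^{-1/2+\gamma}$, under every covariate distribution. Average treatment effects can be estimated at rate $n^{-1/2+\gamma}$ under arbitrary bounded hidden confounding. Heckman's model with an unrestricted bounded selection equation has minimax rate $n^{-1/2+\Theta(1/\log\log n)}$.

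**Comparison to [KLMZ26].** That work treats arbitrary concept classes, while this one treats a concrete family containing Gaussian versions of its motivating examples. On this family its estimation theorem gives no bound, because the filters have infinite covering numbers. We obtain optimal rates, remove the dependence on the complexity of the filter, and replace the density-estimation oracle by ordinary regression.

### 1.2 Classic Models Captured by Our Model

Write $(Y,T)=(a,t)+(\xi,\eta)$, where $(a,t)$ is the type and $(\xi,\eta)$ is the shock.

**Heckman's Model.** There is one score, $a=f^\star(X)$, and $t=g(X)$ for an arbitrary function $g$. Boundedness of $g$ is the usual requirement that the propensity score stay away from $0$ and $1$. Our condition is that the two errors are correlated.

**Extended Roy Model [HS85].** Sector $j\in\{0,\dots,r\}$ pays $Y_j=a_j+\xi_j$ and gives utility $Y_j+u_j$. For sector $0$, the scores are $T_j=Y_0+u_0-Y_j-u_j$, and all must be nonnegative. The bounded variables $(a_j,u_j)_j$ have any joint law given $X$. Our condition holds when $\operatorname{Cov}(\xi_0,\xi_j)\ne\operatorname{Var}(\xi_0)$ for all $j\ge1$, and in particular for independent shocks.

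**Selective Entry and Detection.** A bidder sees her value plus independent Gaussian noise and enters if this signal exceeds an arbitrary bounded cutoff. Our condition always holds here. It also holds for an instrument that requires one noisy reading to exceed a floor and a second to stay below a ceiling. In that case the chance of being recorded tends to zero in both tails of $Y$.

### 1.3 Related Work

**Selection without Instruments.** Identification at infinity uses extreme covariates [Cha86, AS98] or extreme outcomes [DM13], for which selection is almost certain. It relies on a vanishing part of the sample and is unavailable when both tails are censored. Other approaches exploit nonlinearity of an estimated propensity score [PZ24, KL25]. Miao, Ding, and Geng [MDG16] prove identifiability of normal and normal-mixture outcomes under parametric filters, and Song [Son26] obtains sharp rates in a parametric model with weak selection. We do not know of earlier near-parametric rates when the filter depends arbitrarily on the covariates.

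**Higher-Order Orthogonality.** Our weights satisfy the higher-order Neyman orthogonality of Mackey, Syrgkanis, and Zadik [MSZ18]. Bonhomme, Jochmans, and Weidner [BJW24] construct such moments in likelihood models. They work at a fixed order and with a convergent first step. Our contribution is a sharp bound on the cost as the order grows, which makes the first step unnecessary.

**Truncated Statistics and Self-Selection.** Polynomial anti-concentration [CW01] is a basic tool for truncated Gaussians [DGTZ18]. The closest idea to our weights is due to Tai and Aragam [TA23], who use polynomial test functions to recover the moments of a Gaussian mixture censored to a *known* set. In our setting the filter is unknown, differs across units, and acts on unobserved coordinates. Efficient algorithms for self-selection [CDIZ23, Zho26] assume linear outcomes and a known selection rule.

**Techniques.** Converting a signed kernel into a reduction by rejection sampling is due to Lou, Bresler, and Pananjady [LBP24]. Repeatedly differentiating a linear form in the solutions of a differential system is borrowed from transcendence theory [Shi89]. The lower bounds use moment matching and duality, in the tradition of [CL11, PW19]. The last step of Theorem 4.8 is the selection rule of Yatracos [Yat85].

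## 2 Preliminaries

*Conventions.* Fix $r\ge1$ and $B>0$, and let $\mathcal W=[-B,B]^{r+1}$. Positive constants $c,C$ may change from line to line. They depend only on $r$, $B$, and the mechanism, or on the fixed data of a lemma. When an integer $k\ge1$ is in play, **$A\lesssim A'$ means $A\le e^{Ck}A'$**. The letter $G$ denotes an independent standard normal variable. We often use $\mathbb E\,G^{2j}\le 2^jj!$.

*Gaussians.* Fix a positive definite matrix $\Sigma$ of order $r+1$. Let $\mathbb E_w$ denote expectation over $Z\sim\mathcal N(w,\Sigma)$. Let $\|\cdot\|_2$ be the norm of $L^2(\mathcal N(0,\Sigma))$, and let $\Pi_k$ be the orthogonal projection onto polynomials of degree at most $k$. Write $\Lambda_{w,\Sigma'}$ for the density of $\mathcal N(w,\Sigma')$ relative to $\mathcal N(0,\Sigma)$, and put $\Lambda_w=\Lambda_{w,\Sigma}$.

After whitening, $\Lambda_w$ is the generating function of the Hermite polynomials. Hence $\Pi_k\Lambda_w$ is the degree-$k$ Taylor polynomial of $w\mapsto\Lambda_w$. Also, each polynomial $p$ of degree at most $k$ can be written as
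$$p=\mathcal L_p\Lambda_w\big|_{w=0},\qquad \mathcal L_p=\sum_{|\alpha|\le k}c_\alpha\partial_w^\alpha,\qquad \sum_\alpha|c_\alpha|\lesssim\|p\|_2. \tag{1}$$
It follows that $\mathbb E_0[p\varphi]=\mathcal L_p\mathbb E_w[\varphi]\big|_{w=0}$ for every $\varphi\in L^2$.

**Lemma 2.1.** *Fix $\lambda\in(0,1)$. If $\tau\ge1$ and $-\lambda\Sigma\preceq\tau^2(\Sigma'-\Sigma)\preceq\lambda\Sigma$, then for every $w$ the function $\Lambda=\Lambda_{w,\Sigma'}$ satisfies*
$$\|\Lambda\|_2\le Ce^{C\tau^2|w|^2},\qquad \|\Lambda-\Pi_k\Lambda\|_2\le C\tau^{-k}e^{C\tau^2|w|^2}.$$

*Proof.* The Ornstein–Uhlenbeck operator with correlation $1/\tau$ maps $\Lambda_{\tau w,\,\Sigma+\tau^2(\Sigma'-\Sigma)}$ to $\Lambda$. It multiplies Hermite components of degree $j$ by $\tau^{-j}$. A Gaussian integral bounds the squared norm of the first function by $(1-\lambda^2)^{-(r+1)/2}\exp\big(\tau^2w^\top\Sigma^{-1}w/(1-\lambda)\big)$. ∎

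Call $\Sigma'$ *$\tau$-close* to $\Sigma$ if the hypothesis holds with $\lambda=1/2$. In that case,
$$\|\Lambda_{w,\Sigma'}-\Pi_k\Lambda_{w,\Sigma'}\|_2\le(C/\tau)^k\qquad\text{for }w\in\mathcal W,\ 1\le\tau\le\sqrt k. \tag{2}$$

*Entire Functions.* For an entire function $R(z)$, put
$$\|R\|_{(m)}=\max_{j\le m}|R^{(j)}(0)|/\sqrt{j!}\,.$$
For a polynomial, $\|P\|$ is the maximum over all $j$. For a vector, we take the maximum over its entries. We use four facts.

- **(N1)** $\|R'\|_{(m)}\le\sqrt{m+1}\,\|R\|_{(m+1)}$ and $\|zR\|_{(m)}\le\sqrt m\,\|R\|_{(m)}$.
- **(N2)** $\|RS\|_{(m)}\le2^m\|R\|_{(m)}\|S\|_{(m)}$, by Leibniz's rule.
- **(N3)** If $|u(z)|\le Ce^{C|z|^2}$ and $m=O(k)$, then $\|u\|_{(m)}\lesssim1$, by Cauchy's estimates.
- **(N4)** If $\deg P\le k$, then $\|P\|\lesssim\sup_{[-\sqrt k,\sqrt k]}|P|$. This holds because a degree-$k$ polynomial bounded by $1$ on $[-1,1]$ has coefficients of size $e^{O(k)}$.

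## 3 Model of Regression with an Unlearnable Filter

**Definition 1 (Threshold Selection Model).** A *mechanism* is a pair $(\Sigma,\Psi)$, where $\Sigma$ is positive definite of order $r+1$ and $\Psi:\{0,1\}^r\to\{0,1\}$ is not constant. Put
$$H(x)=\Psi(\mathbf 1\{x_1\ge0\},\dots,\mathbf 1\{x_r\ge0\}).$$
A *population* is any joint law of covariates $X$ and a type $W=(a,t)\in\mathcal W$. Each sample is generated as follows.

1. Draw $(X,W)$ from the population and, independently, $(\xi,\eta)\sim\mathcal N(0,\Sigma)$.
2. Set $Z=(Y,T)=(a+\xi,\;t+\eta)$ and $D=H(T)$.
3. Reveal $(X,\widetilde Y)$, where $\widetilde Y=Y$ if $D=1$ and $\widetilde Y=\perp$ otherwise.

The noise $Y-f^\star(X)$ may be skewed, multimodal, and heteroskedastic, and its bounded part may be arbitrarily related to the thresholds. If this noise is independent of $X$, we have an instance of the model of [KLMZ26]. The propensity score cannot be learned, since the thresholds may take unrelated values on the cells of an arbitrarily fine partition.

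We write $\sigma^2=\operatorname{Var}(\xi)$, $\rho_j=\operatorname{Cov}(\xi,\eta_j)$, and $\Gamma=\operatorname{Cov}(\eta)$.

**Definition 2 (Cleaning Map).** A randomized map $\mathsf C:\mathbb R\cup\{\perp\}\to\mathbb R$ is a *cleaning map* with noise level $V$ and error $\delta$ if, for every population, the laws of $(X,\mathsf C(\widetilde Y))$ and $(X,Y+VG)$ are within total variation $\delta$.

**Problem 1.** For which mechanisms is there a cleaning map with small noise level? What is the minimax error
$$\mathcal R_n=\inf_{\hat\mu}\ \sup_{\text{populations}}\mathbb E\,|\hat\mu-\mathbb EY|$$
of the simplest regression problem, with $n$ samples and no covariates?

The two questions are linked. Averaging $n$ cleaned outcomes and clipping to $[-B,B]$ shows that any cleaning map with error $n^{-2}$ satisfies
$$\mathcal R_n\le C(1+V)/\sqrt n. \tag{3}$$

## 4 Our Results

### 4.1 Characterization of When Selection Bias Can Be Removed

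Let $s(t,y)=\mathbb E[H(t+\eta)\mid\xi=y]$ be the filter at thresholds $t$. For $J\subseteq\{1,\dots,r\}$, let $\partial_J$ differentiate once in each coordinate of $J$, and put $s_J(y)=\partial_Js(t,y)|_{t=0}$. Let $J_0=\{j:\rho_j=0\}$ be the set of tests that are uncorrelated with the outcome shock.

> **Condition 1.** The function $s_\emptyset$ is not in the linear span of $\{s_J:\emptyset\ne J\subseteq J_0\}$.

Since $s_\emptyset>0$, the condition holds whenever all $\rho_j$ are nonzero, whatever their signs and whatever the rule. For $r=1$ it is equivalent to $\rho_1\neq0$.

**Theorem 4.1 (Characterization).** *Fix $B$ and a mechanism. The following hold for all sufficiently large $n$.*

1. *Suppose Condition 1 holds. Then there is a cleaning map with error $n^{-2}$ and noise level $V\le n^{C/\log\log n}$, computable in time $\operatorname{poly}(n)$. Every cleaning map with this error has $V\ge n^{c/\log\log n}$, and*
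$$n^{-1/2+c/\log\log n}\le\mathcal R_n\le n^{-1/2+C/\log\log n}.$$
2. *Suppose Condition 1 fails. Then $\mathcal R_n\ge c(\log n)^{-2r-2}$.*

The proof occupies Sections 4.2–4.4. Running times are discussed in Section 4.6.

#### Technical Overview

The usual weight $1/\Pr(D=1\mid X,Y)$ is unavailable. We look instead for one signed function $\omega(Y)$ that acts as an inverse probability for all types at once. By (2), it is enough that $D\omega(Y)$ and $1$ have the same inner products with polynomials of degree $O(k)$. If this can be arranged with $|\omega|\le e^{Ck}$, then the bias falls like $k^{-k/2}$ while the noise grows only like $e^{Ck}$. Taking $k\asymp\log n/\log\log n$ gives the theorem.

By duality, we must show that a degree-$k$ polynomial $p(Y,T)$ of mean one leaves a trace of size $e^{-Ck}$ in the marginal $\mathbb E_0[Dp\mid Y]$. If $T$ were observed, this would be polynomial anti-concentration. The difficulty is that $p$ can cancel when $T$ is integrated out.

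We control this cancellation through the faces of the orthants. Their Laplace transforms solve a triangular differential system, whose diagonal consists of the conditional variances of $\xi$. Repeated differentiation separates the levels of this system, and we show that doing so costs only $e^{Ck}$.

### 4.2 Universal Inverse-Probability Weights

**Theorem 4.2.** *Under Condition 1, for every $k\ge1$ there is a function $\omega$ with $\sup|\omega|\le e^{Ck}$ such that*
$$\mathbb E_0[D\,\omega(Y)\,p(Z)]=\mathbb E_0[p(Z)]\qquad\text{whenever }\deg p\le2k. \tag{4}$$
*Moreover, let $w\in\mathcal W$, let $1\le\tau\le\sqrt k$, and let $\Sigma'$ be $\tau$-close to $\Sigma$. Then, for $Z\sim\mathcal N(w,\Sigma')$,*
$$\big|\mathbb E[D\omega(Y)Y^j]-\mathbb E[Y^j]\big|\le\sqrt{j!}\,(C/\tau)^k\qquad(0\le j\le k). \tag{5}$$

We begin with the simplest triangular system.

**Lemma 4.3.** *Fix $\beta>0$, and let $g(z)=e^{-\beta z^2/2}$ and $I(z)=\int_{-\infty}^zg$. For polynomials $P,Q$ of degree at most $k$, define the polynomial $S$ by $(QI+Pg)^{(k+1)}=Sg$. Then $\|P\|,\|Q\|\lesssim k^{-k/2}\|S\|$.*

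*Proof.* All derivatives of $QI+Pg$ decay faster than any power at $-\infty$, so
$$Q(z)I(z)+P(z)g(z)=\int_{-\infty}^z\frac{(z-x)^k}{k!}S(x)g(x)\,dx. \tag{6}$$
The same integral over all of $\mathbb R$ is a polynomial in $z$. Its difference from $I(\infty)Q(z)$ tends to zero as $z\to+\infty$, so the two are equal.

Let $|z|\le\sqrt k$. Since $\deg S\le2k+1$, Gaussian moment bounds give $\int S^2g\lesssim\|S\|^2$ and $\int(z-x)^{2k}g(x)\,dx\lesssim k^k$. By Cauchy–Schwarz and $k!\ge(k/e)^k$,
$$\int_{\mathbb R}\frac{|z-x|^k}{k!}|S(x)|g(x)\,dx\lesssim k^{-k/2}\|S\|.$$
This bounds $|Q(z)|$. It then bounds $|P(z)|$ through (6), because $1/g(z)\lesssim1$. Apply (N4). ∎

**Lemma 4.4 (Triangular Systems).** *Let $v_0>\dots>v_L$ be real. For each $i$, let $\mathbf u_i$ be a column vector of linearly independent real entire functions, bounded by $Ce^{C|z|^2}$. Suppose that, for constant matrices $A_{ij}$,*
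$$\mathbf u_i'=v_iz\,\mathbf u_i+\sum_{j>i}A_{ij}\mathbf u_j .$$
*Then there is an integer $C$ such that, for all $k\ge1$ and all row vectors $\mathbf P_i$ of real polynomials of degree at most $k$,*
$$\max_i\|\mathbf P_i\|\le e^{Ck}\,\Big\|\sum_i\mathbf P_i\mathbf u_i\Big\|_{(Ck)}.$$

*Proof.* We use induction on $L$. For $L=0$ only Step 3 is needed. By (N2) and (N3), we may multiply all the functions by $e^{-v_0z^2/2}$. So assume that $v_0=0$ and $v_j=-\beta_j<0$ for $j\ge1$. Let $R=\sum_i\mathbf P_i\mathbf u_i$ and $\Delta=\|R\|_{(Ck)}$, with $C$ large.

**Step 1 (Removing the top level).** For $j\ge1$ put $\mathbf Q_j=\mathbf P_0A_{0j}$. Differentiating $R$ once replaces $\mathbf P_0$ by $\mathbf P_0'$ and acts on the blocks $j\geq1$ by
$$(\mathbf Q_j,\mathbf P_j)\longmapsto\Big(\mathbf Q_j',\ \ \mathbf P_j'-\beta_jz\mathbf P_j+\mathbf Q_j+\sum_{1\le i<j}\mathbf P_iA_{ij}\Big). \tag{7}$$
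After $k+1$ steps the top coefficient vanishes. We obtain $R^{(k+1)}=\sum_{j\ge1}\mathbf S_j\mathbf u_j$ with $\deg\mathbf S_j\le2k+1$. The induction hypothesis and (N1) give $\|\mathbf S_j\|\lesssim k^{k/2}\Delta$.

**Step 2 (Undoing the derivatives).** We show, in the order $j=1,\dots,L$, that $\|\mathbf Q_j\|,\|\mathbf P_j\|\lesssim\Delta$. The linear map (7) is block triangular. Hence $\mathbf S_j=\mathbf S_j^\circ+\mathbf E_j$, where $\mathbf S_j^\circ$ comes from iterating the diagonal block on $(\mathbf Q_j,\mathbf P_j)$, and $\mathbf E_j$ depends linearly on the earlier blocks.

By (N1), each application of (7) multiplies norms by $O(\sqrt k)$. The bounds on the earlier blocks therefore give $\|\mathbf E_j\|\lesssim k^{k/2}\Delta$, and so $\|\mathbf S^\circ_j\|\lesssim k^{k/2}\Delta$. Entry by entry, the diagonal block is the rule
$$(QI+Pg)'=Q'I+(P'-\beta_jzP+Q)g.$$
Lemma 4.3 with $\beta=\beta_j$ now gives the claim.

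**Step 3 (Recovering the top level).** Put $\mathbf I_j(z)=\int_0^z\mathbf u_j$. Then $\mathbf u_0=\mathbf u_0(0)+\sum_{j\ge1}A_{0j}\mathbf I_j$, and so
$$\mathbf P_0(z)\,\mathbf u_0(0)=R-\sum_{j\ge1}(\mathbf P_j\mathbf u_j+\mathbf Q_j\mathbf I_j).$$
The left side is a polynomial of degree at most $k$. By Step 2, (N2), and (N3), its norm is $\lesssim\Delta$.

Finally, the map $\mathbf c\mapsto(\mathbf c\,\mathbf u_0(0),\mathbf cA_{01},\dots,\mathbf cA_{0L})$ on constant row vectors is injective, since a vector in its kernel has $\mathbf c\,\mathbf u_0\equiv0$. We have bounded the image of $\mathbf P_0$ under this map. Applying a fixed left inverse to each coefficient gives $\|\mathbf P_0\|\lesssim\Delta$. ∎

Next we find such a system in the selection model. Define
$$u_J(z)=\mathbb E[s_J(\xi)e^{z\xi}],\qquad v_J=\operatorname{Var}(\xi\mid\eta_J).$$
The conditional covariance of $\eta$ given $\xi$ is nonsingular, so $s_J$ is bounded. Hence $u_J$ is entire and bounded by $Ce^{C|z|^2}$.

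**Lemma 4.5.** *For every mechanism, the following hold.*

1. *The function $u_J'-v_Jzu_J$ is a constant linear combination of functions $u_{J'}$ with $v_{J'}<v_J$.*
2. *If $\deg p\le k$, there are polynomials $P_J$ of degree at most $k$ with*
$$\mathbb E_0[pDe^{zY}]=\sum_JP_J(z)u_J(z),\qquad P_\emptyset(z)=e^{-\sigma^2z^2/2}\,\mathbb E_0[pe^{zY}]. \tag{8}$$

*Proof.* It suffices to consider real $z$. Let $F(x)=\mathbb EH(x+\eta)$ and $F_J=\partial_JF$. Exponential tilting gives
$$\mathbb E_{(a,t)}[De^{zY}]=e^{az+\sigma^2z^2/2}F(t+z\rho),\qquad u_J(z)=e^{\sigma^2z^2/2}F_J(z\rho). \tag{9}$$

The function $H$ is multilinear in the indicators $\mathbf 1\{x_j\ge0\}$. Its distributional derivative $\partial_JH$ is therefore a measure supported on $\{x:x_J=0\}$. If $\phi_\Gamma$ is the density of $\eta$, then
$$F_J(x)=\int\phi_\Gamma(x-x')\,\partial_JH(dx').$$
The operator $x_j+\sum_i\Gamma_{ji}\partial_i$ multiplies $\phi_\Gamma(x-x')$ by $x_j'$. It thus annihilates $F_J$ for each $j\in J$. Since $\partial_iF_J=F_{J\cup\{i\}}$ for $i\notin J$, solving these equations gives
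$$(\partial_jF_J)_{j\in J}=-\Gamma_{JJ}^{-1}\Big(x_JF_J+\sum_{i\notin J}\Gamma_{Ji}F_{J\cup\{i\}}\Big). \tag{10}$$

Differentiating $u_J$ in (9) and using (10), we get
$$u_J'=v_Jzu_J+\sum_{i\notin J}\operatorname{Cov}(\xi,\eta_i\mid\eta_J)\,u_{J\cup\{i\}}.$$
A nonzero conditional covariance implies $v_{J\cup\{i\}}<v_J$. This proves part 1.

For part 2, apply $\mathcal L_p$ to the first identity in (9). Each $\partial_a$ produces a factor $z$. By (10) and induction, each derivative $\partial^\alpha F$ with $\alpha\neq0$ is a combination of the $F_J$ with $J\ne\emptyset$, with polynomial coefficients of degree less than $|\alpha|$. The terms with no derivative in $t$ give $P_\emptyset=\mathcal L_pe^{az}|_{w=0}$, which is the stated expression. ∎

Group the functions $u_J$ by the value of $v_J$, and choose a basis for the span of each group, dropping zero spans. By part 1, these bases form a system as in Lemma 4.4. Its top level has variance $\sigma^2$ and is spanned by the $u_J$ with $J\subseteq J_0$.

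*Proof of Theorem 4.2.* The Laplace transform is injective. So Condition 1 says that $u_\emptyset$ lies outside the span of the other top-level functions. Let the top basis consist of $u_\emptyset$ and a basis of that span. When (8) is rewritten in the chosen bases, the coefficient of $u_\emptyset$ is $P_\emptyset$. Lemma 4.4 yields
$$\|P_\emptyset\|\lesssim\max_{j\le Ck}\big|\mathbb E_0[pDY^j]\big|/\sqrt{j!}\qquad(\deg p\le k). \tag{11}$$

To obtain a bounded weight, apply (11) to the Gaussian whose density relative to $\mathcal N(0,\Sigma)$ is $\sqrt2e^{-Y^2/(2\sigma^2)}$. This changes the variance of $Y$ to $\tilde\sigma^2=\sigma^2/2$ and preserves the law of $T$ given $Y$. It therefore preserves $J_0$, the functions $s_J$, and Condition 1.

Let $\bar p(y)=\mathbb E_0[p\mid Y=y]$. For the new Gaussian, the polynomial in (8) is $\tilde P_\emptyset(z)=\mathbb E\,\bar p(\tilde\sigma G+\tilde\sigma^2z)$. Averaging over an independent $z\sim\mathcal N(0,\tilde\sigma^{-2})$ gives $\mathbb E_0p$. Hence
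$$|\mathbb E_0p|\lesssim\|\tilde P_\emptyset\|\lesssim\max_{j\le Ck}\big|\mathbb E_0[pD\,b_j(Y)]\big|,\qquad b_j(y)=\frac{y^je^{-y^2/(2\sigma^2)}}{\sqrt{j!}}.$$
Use this with $2k$ in place of $k$. By the Hahn–Banach theorem, (4) holds for some
$$\omega=\sum_{j\le Ck}\omega_jb_j,\qquad\sum_j|\omega_j|\lesssim1. \tag{12}$$
Since $|b_j|\le\sigma^j$, we have $\sup|\omega|\lesssim1$.

For (5), let $\Lambda=\Lambda_{w,\Sigma'}$. The polynomial $Y^j\Pi_k\Lambda$ has degree at most $2k$, so (4) gives
$$\mathbb E[(D\omega(Y)-1)Y^j]=\mathbb E_0\big[(D\omega(Y)-1)Y^j(\Lambda-\Pi_k\Lambda)\big].$$
Now use Cauchy–Schwarz, the bound $\|Y^j\|_2\le C^j\sqrt{j!}$, and (2). ∎

### 4.3 From Weights to Uncensored Samples

Let $\ell(g,b)=e^{gb-b^2/2}-1$. Given $k$ and $V$, define $\mathsf C$ as follows.

- On input $\perp$, output $VG$.
- On input $y$, draw $G$ and clip $\omega(y)\ell(G,y/V)$ to $[-\frac12,\frac12]$, obtaining $\bar\Xi$. With probability $(1+\bar\Xi)/2$, output $VG$. Otherwise repeat.

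**Proposition 4.6.** *Under Condition 1 there is a constant $C$ with the following property. Let $k\ge C$, $V\ge e^{Ck}$, and $1\le\tau\le\sqrt k$. Then $\mathsf C$ is a cleaning map with noise level $V$ and error $(C/\tau)^k$ for every mechanism $(\Sigma',\Psi)$ with $\Sigma'$ $\tau$-close to $\Sigma$.*

*Proof.* Condition on $(X,W)$, so that $Z\sim\mathcal N(w,\Sigma')$. Let $\Xi=D\omega(Y)\ell(G,Y/V)$, and let $\bar\Xi$ be its clipped version. Given $Z$, the variable $\mathsf C(\widetilde Y)/V$ has density $(1+\bar\Xi)/(1+\mathbb E_G\bar\Xi)$ relative to $\mathcal N(0,1)$. Since $\mathbb E_G\Xi=0$, this density is within $2\mathbb E_G|\Xi-\bar\Xi|$ of $1+\Xi$ in $L^1$.

Given $Z$, the target $Y/V+G$ has density $1+\ell(\cdot,Y/V)$. So the total variation distance is at most
$$\mathbb E|\Xi-\bar\Xi|+\mathbb E_G\Big|\mathbb E_Z\big[(D\omega(Y)-1)\,\ell(G,Y/V)\big]\Big|. \tag{13}$$

If $|Y|,|G|\le k$, then $|\ell(G,Y/V)|\le3k^2/V$ and no clipping occurs. In general, $|\Xi|\le(2+\ell(G,Y/V))\sup|\omega|$. Weighting by $1+\ell$ shifts $G$ by $Y/V$, which has size at most $1$ when $|Y|\le k$. The first term of (13) is therefore at most
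$$2\sup|\omega|\,\big(\Pr(|Y|>k)+\Pr(|G|>k-1)\big)\le e^{Ck-ck^2}\le(C/\tau)^k.$$

For the second term, expand $\ell(g,b)=\sum_{j\ge1}b^j\mathrm{He}_j(g)/j!$ and use $\mathbb E|\mathrm{He}_j(G)|\le\sqrt{j!}$. This bounds it by
$$\sum_{j\ge1}V^{-j}\,\big|\mathbb E[(D\omega(Y)-1)Y^j]\big|/\sqrt{j!}\,.$$
By (5), the terms with $j\le k$ sum to at most $(C/\tau)^k$. The others sum to at most $e^{Ck}\sum_{j>k}(C/V)^j$. This obeys the same bound, because $V\ge\max\{\tau,2C\}$. ∎

### 4.4 Lower Bounds and Proof of Theorem 4.1

The visible size of a polynomial $p$ is $\kappa(p)=\|\mathbb E_0[p\mid\widetilde Y]\|_2$. If $\mathbb E_0p=0$, then $\mathbb E_0[p\mid\widetilde Y]$ has mean zero and is constant on $\{D=0\}$, an event of positive probability. Hence
$$\kappa(p)\le C\big\|D\,\mathbb E_0[p\mid\widetilde Y]\big\|_2\le C\|Dp\|_2. \tag{14}$$

**Lemma 4.7.** *Let $\deg p\le k\le K$, with $\mathbb E_0p=0$ and $\mathbb E_0[pY]=1$. Put $M=(CK^2)^k\|p\|_2$. Then*
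$$\mathcal R_n\ge c\min\left\{\frac1M,\ \frac{n^{-1/2}}{\kappa(p)+M(C/\sqrt K)^K}\right\}.$$

*Proof.* For a polynomial $q$ of degree at most $K$, Markov's inequality gives $\sup_{\mathcal W}|\partial_iq|\le(K^2/B)\sup_{\mathcal W}|q|$. With (1), this gives $|\mathcal L_pq(0)|\le M\sup_{\mathcal W}|q|$. By Hahn–Banach, there is a signed measure $\nu$ on $\mathcal W$, of total variation norm $\|\nu\|\le M$, with $\int q\,d\nu=\mathcal L_pq(0)$ for all such $q$.

In particular, $\nu(\mathcal W)=\mathbb E_0p=0$ and $\int a\,d\nu=\mathbb E_0[pY]=1$. The function $g=\int\Lambda_w\,d\nu(w)$ satisfies $\Pi_Kg=p$. By (2), $\|g-p\|_2\le M(C/\sqrt K)^K$.

For $0<\varepsilon\le1/(2M)$, define two laws of the type by
$$\pi_0=\Big(1-\frac{\|\nu\|}{2M}\Big)\delta_0+\frac{|\nu|}{2M},\qquad\pi_1=\pi_0+\varepsilon\nu.$$
Their mean outcomes differ by $\varepsilon$. Relative to the law of $\widetilde Y$ at type $0$, the two observed laws have densities that differ by $\varepsilon\,\mathbb E_0[g\mid\widetilde Y]$, and the first density is at least $1/2$. Their $\chi^2$-divergence is thus at most $2\varepsilon^2(\kappa(p)+\|g-p\|_2)^2$.

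If this is at most $1/n$, the laws of $n$ samples are within total variation $1/\sqrt2$. Le Cam's two-point argument then gives $\mathcal R_n\ge c\varepsilon$. ∎

*Proof of Theorem 4.1.*

**Step 1 (Upper bounds).** Apply Proposition 4.6 with $\Sigma'=\Sigma$, $\tau=\sqrt k$, $V=e^{Ck}$, and $k=\lceil6\log n/\log\log n\rceil$. The error is $n^{-3+o(1)}$. The upper bound on $\mathcal R_n$ follows from (3).

**Step 2 (Matching lower bounds).** We imitate a narrow Gaussian placed deep inside a rejected orthant. Choose $\mathbf e\in\{-1,1\}^r$ with $H(\mathbf e)=0$. For constants $\theta\in(0,\frac12]$ and $b>0$, let
$$\Lambda^a=\Lambda_{(a,\,b\sqrt k\,\mathbf e),\ \theta\Sigma}\qquad(a\in\{0,1\}).$$

Maximizing the exponent gives $\sup\Lambda^a\le C\theta^{-(r+1)/2}e^{C_0b^2k}$, with $C_0$ independent of $\theta$ and $b$. Under the Gaussian with density $\Lambda^a$, selection requires some score to change sign. This has probability at most $r\exp(-b^2k/(2\theta\max_j\Gamma_{jj}))$. The product of these two bounds is an upper bound on $\|D\Lambda^a\|_2^2$. Fix $\theta$ so small that $\|D\Lambda^a\|_2\le Ce^{-b^2k}$.

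Next fix $\tau>1$ with $\lambda=\tau^2(1-\theta)<1$. Lemma 2.1 gives $\|\Lambda^a\|_2\lesssim1$ and
$$\|\Lambda^a-\Pi_k\Lambda^a\|_2\le C\tau^{-k}e^{Cb^2k}.$$
Fix $b$ so small that the last bound is $Ce^{-ck}$.

The polynomial $p=\Pi_k(\Lambda^1-\Lambda^0)$ has $\mathbb E_0p=0$, $\mathbb E_0[pY]=1$, and $\|p\|_2\lesssim1$. By (14), $\kappa(p)\le Ce^{-ck}$. Apply Lemma 4.7 with $k=\lfloor\log n/(8\log\log n)\rfloor$ and $K=6k$. For large $n$,
$$M\le(Ck^2)^k\le n^{3/8},\qquad M(C/\sqrt K)^K\le(C/k)^k\le e^{-k}.$$
Hence $\mathcal R_n\ge cn^{-1/2}e^{ck}$. The lower bound on $V$ follows from (3).

**Step 3 (Failure of Condition 1).** Suppose $s_\emptyset=\sum_{J\ne\emptyset}c_Js_J$. For $J\neq\emptyset$, let $p_J=\partial_J\Lambda_{(0,t)}|_{t=0}$. Changing $t$ does not change the law of $Y$, so $\mathbb E_0[p_J\mid Y]=0$ and $\mathbb E_0[Dp_J\mid Y]=s_J(Y)$. Put
$$p=\sigma^{-2}Y\Big(1-\sum_{J\ne\emptyset}c_Jp_J\Big).$$
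Then $\deg p\le r+1$, $\mathbb E_0p=0$, $\mathbb E_0[pY]=1$, and $\mathbb E_0[Dp\mid Y]=0$. By (14), $\kappa(p)=0$. Apply Lemma 4.7 with $k=r+1$ and $K=\lceil\log n\rceil$. Here $M=O(K^{2r+2})$ and $M(C/\sqrt K)^K\le1/n$ for large $n$, which proves part 2. ∎

### 4.5 Estimation with an Unknown Mechanism

In applications the covariance is rarely known. Fix $c_0>0$, and let $\mathbb K$ be the compact set of matrices with $c_0I\preceq\Sigma\preceq c_0^{-1}I$ and $|\rho_j|\ge c_0$ for all $j$. As in [KLMZ26], the error of an estimate $\hat f$ is $\mathbb E_X|\hat f(X)-f^\star(X)|$. Let $\mathcal A$ be any regression algorithm whose predictions lie in $[-B,B]$.

**Theorem 4.8.** *For every $\gamma>0$ there is an estimator that knows only $(r,B,c_0,\gamma)$ and uses $2n$ censored samples, $O(1)$ calls to $\mathcal A$, and $\operatorname{poly}(n)$ further operations. For all large $n$, it has the following guarantee for every population and every mechanism with $\Sigma\in\mathbb K$.*

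*Suppose that $\mathcal A$, given $n$ independent copies of $(X,Y+n^\gamma G)$, has error at most $\varepsilon$ with probability $1-\delta$. Then the estimator has error at most $3\varepsilon+n^{-1/2+\gamma}$ with probability at least $1-\delta-n^{-c}$.*

The proof does not recover the mechanism. It shows that any two mechanisms that fit the data must agree on the target.

**Lemma 4.9 (Stability).** *For every $A>0$ there is $m_0$ such that the following holds for $m\ge m_0$. Consider two instances of Definition 1, with covariances in $\mathbb K$ and with $X\in\{-1,1\}$. Suppose their moments*
$$\mathbb E[X^iDY^j]/\sqrt{j!}\qquad(i\in\{0,1\},\ 0\le j\le m) \tag{15}$$
*differ by at most $\Delta$. Then their values of $\mathbb E[XY]$ differ by at most $e^m\Delta+e^{-Am}$.*

*Proof.* There are finitely many rules, and $\mathbb K^2$ is compact. So it suffices to prove the claim in a neighborhood of each fixed pair $(\Sigma,\Psi)$, $(\bar\Sigma,\bar\Psi)$. Bars refer to the second instance, and constants may depend on the pair. Assume $\sigma\ge\bar\sigma$. Let the actual covariances $\Sigma'$ and $\bar\Sigma'$ be $\tau$-close to $\Sigma$ and $\bar\Sigma$. Let $k\geq\tau^2$ be such that $m/k$ exceeds a large constant.

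Fix $i$, and average over the population to define the polynomial $p=\mathbb E[X^i\,\Pi_k\Lambda_{W,\Sigma'}]$. Define $\bar p$ in the same way, relative to $\bar\Sigma$. By (2), for $j=O(k)$ the number $\mathbb E_0[pDY^j]/\sqrt{j!}$ differs from (15) by $\lesssim\tau^{-k}$. So the two expansions (8) satisfy
$$\Big\|\sum_JP_Ju_J-\sum_J\bar P_J\bar u_J\Big\|_{(Ck)}\lesssim\Delta+\tau^{-k}.$$

Pool the two families of functions and group them by conditional variance. This again gives a triangular system. As $J_0$ is empty for both mechanisms, the top level contains only $u_\emptyset$ and, if $\sigma=\bar\sigma$, also $\bar u_\emptyset$. Put $\alpha=u_\emptyset(0)>0$ and $\bar\alpha=\bar u_\emptyset(0)\mathbf 1\{\sigma=\bar\sigma\}$. Lemma 4.4 bounds the top coefficient vector $\mathbf P_0$, and hence
$$\|\alpha P_\emptyset-\bar\alpha\bar P_\emptyset\|=\|\mathbf P_0\,\mathbf u_0(0)\|\lesssim\Delta+\tau^{-k}.$$

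By (8), $P_\emptyset(0)=\mathbb E[X^i]$ and $P_\emptyset'(0)=\mathbb E[X^iY]$. The constant coefficient for $i=0$ therefore bounds $|\alpha-\bar\alpha|$. The linear coefficient for $i=1$ bounds $|\alpha\mathbb E[XY]-\bar\alpha\bar{\mathbb E}[XY]|$. Since $|\bar{\mathbb E}[XY]|\le B$, there is a constant $C_1$, independent of $\tau$, such that
$$\big|\mathbb E[XY]-\bar{\mathbb E}[XY]\big|\le e^{C_1k}(\Delta+\tau^{-k})\qquad\text{whenever }\tau^2\le k\le m/C_1.$$
Take $\tau=e^{2C_1(A+1)}$, which fixes the neighborhood. For large $m$, the choice $k=\lfloor m/C_1\rfloor$ gives the claim. ∎

*Proof of Theorem 4.8.*

**Step 1 (Estimating one correlation).** Let $h(X)\in\{-1,1\}$ be a given function. We estimate $\mathbb E[h(X)Y]$. Put $m=\lfloor\gamma'\log n\rfloor$, and compute the empirical moments (15) with $h(X)$ in place of $X$. Each summand has second moment at most $C^m$. By Chebyshev's inequality, for a large constant $C_2$, all these moments are accurate to $\Delta=C_2^m/\sqrt n$ with probability at least $1-e^{-m}$.

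Now go through all rules and a $1/n$-net of $\mathbb K$. For each, search for a law of $(h,W)$, with $W$ on a $1/n$-grid of $\mathcal W$, that matches the empirical moments within $2\Delta$. Each search is a linear program of polynomial size.

Some program is feasible. Indeed, rounding the true type and covariance changes the Gaussian by $O(n^{-2})$ in $\chi^2$-divergence. By Cauchy–Schwarz, it changes each moment by at most $C^m/n\le\Delta$.

Report $\mathbb E[ha]$ under any feasible law. By Lemma 4.9 with $A=2/\gamma'$, the error is at most $3e^m\Delta+1/n$. For small $\gamma'$ and large $n$, this is at most $\frac14n^{-1/2+\gamma}$.

**Step 2 (A short list of candidates).** For each mechanism with $\Sigma\in\mathbb K$, let $C$ be its constant in Proposition 4.6. Set
$$k=\lfloor\gamma\log n/C\rfloor,\qquad V=n^\gamma,\qquad\tau=Ce^{4C/\gamma}.$$
For large $n$, the resulting map has error at most $n^{-2}$ on a neighborhood of $\Sigma$ that does not depend on $n$. For each rule, finitely many such neighborhoods cover $\mathbb K$.

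Apply each of the corresponding maps to the first $n$ samples and run $\mathcal A$. This yields $O(1)$ functions $f_1,f_2,\dots$. With probability at least $1-\delta-1/n$, one of them, say $f_{i^*}$, has error at most $\varepsilon$.

**Step 3 (Choosing from the list).** Let $h_{ij}\in\{-1,1\}$ be the sign of $f_i-f_j$. On the remaining samples, estimate
$$\mathbb E[h_{ij}(f_i-f^\star)]=\mathbb E[h_{ij}f_i]-\mathbb E[h_{ij}Y].$$
Use a sample average for the first term and Step 1 for the second. With probability $1-n^{-c}$, all the estimates are accurate to $\zeta=\frac12n^{-1/2+\gamma}$.

Output the $f_i$ whose largest estimate over $j$, in absolute value, is smallest. Comparing with $i^*$ gives $|\mathbb E[h_{ii^*}(f_i-f^\star)]|\le\varepsilon+2\zeta$. Hence $\mathbb E|f_i-f_{i^*}|\le2\varepsilon+2\zeta$, and $f_i$ has error at most $3\varepsilon+2\zeta$. ∎

### 4.6 Efficiency and Implementation Considerations

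We count real arithmetic operations and treat the constants of the model as fixed. The sampler of Section 4.3 takes at most four rounds in expectation. It remains to compute $\omega$, which does not depend on the data.

It is enough to satisfy (4) up to $O(\tau^{-k})$ on an orthonormal basis of polynomials. Indeed, Gaussian hypercontractivity gives $\|Y^j\Pi_k\Lambda\|_2\lesssim\sqrt{j!}$ for $j\le k$, so this changes only the constant in (5). Together with (12), these constraints form a linear program with $O(k)$ variables and $O(k^{r+1})$ constraints.

The coefficients of the program are integrals in dimension $r+1$, needed to accuracy $(C\tau)^{-k}$. Grid quadrature computes them in time $(C\tau)^{O(k)}$. This is polynomial in $n$ in both theorems.

**Remark 4.10 (Scope).** The results are asymptotic. The constants can be very large, and we do not track their dependence on $r$ or on weak correlations. The proofs use both the Gaussian component and the boundedness of the types. For unknown mechanisms we obtain the loss $n^\gamma$ for every $\gamma>0$, but not the sharp exponent of Theorem 4.1.

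## 5 Implications of Our Results

### 5.1 Regression without a First Step

Theorem 4.8 transfers guarantees for uncensored regression to all the models of Section 1.2. For example, consider least squares over a $d$-dimensional space containing $f^\star$, with predictions clipped to $[-B,B]$. If $|f^\star|\le B$ and the conditional variance of the response is at most $v$, its expected squared $L^2$ error is $O(\max\{v,B^2\}\,d\log n/n)$ under every covariate law [GKKW02, Theorem 11.3]. Use this algorithm in Theorem 4.8, with $\gamma/2$ in place of $\gamma$, and apply Markov's inequality.

**Corollary 5.1.** *Let $f^\star$ be linear on $\mathbb R^d$, and let the mechanism be unknown with $\Sigma\in\mathbb K$. For every $\gamma>0$ and all large $n$, an estimator running in time $\operatorname{poly}(n,d)$ has error at most $\sqrt d\,n^{-1/2+\gamma}$ with probability $0.99$.*

### 5.2 Treatment Effects under Hidden Confounding

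Suppose a unit is treated when $T\ge0$. Let the potential outcomes and the score be
$$(Y(0),Y(1),T)=(a_0,a_1,t)+(\xi_0,\xi_1,\eta),$$
with Gaussian shocks independent of $(a_0,a_1,t)$. The bounded vector $(a_0,a_1,t)$ is unobserved and has any joint law. Each arm is an instance of Definition 1 with $r=1$. Applying Step 1 of the proof of Theorem 4.8 to each arm, with $h\equiv1$, gives the following.

**Corollary 5.2.** *Suppose the unknown covariances of $(\xi_0,\eta)$ and $(\xi_1,\eta)$ lie in $\mathbb K$. For every $\gamma>0$ and all large $n$, the effect $\mathbb E[Y(1)-Y(0)]$ can be estimated in polynomial time within $n^{-1/2+\gamma}$, with probability $1-n^{-c}$.*

No covariates, instruments, or proxies are used.

### 5.3 Truncated Data

Suppose the mechanism is known and satisfies Condition 1, but rejected units are not recorded at all. Let $|h|\le1$, and choose $k$ as in Step 1 of the proof of Theorem 4.1. By (5),
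$$\mathbb E[\omega(Y)\mid D=1]=\frac{1+O(n^{-2})}{\Pr(D=1)},\qquad\mathbb E[\omega(Y)h(X)Y\mid D=1]=\frac{\mathbb E[h(X)Y]+O(n^{-2})}{\Pr(D=1)}.$$
Since types are bounded, $\Pr(D=1)\ge c$. By Chebyshev's inequality, the ratio of the two sample averages estimates the population quantity $\mathbb E[h(X)Y]$ within $n^{-1/2+O(1/\log\log n)}$, with probability $0.99$.

### 5.4 Revisiting Heckman's Model

The lower bound in Theorem 4.1 uses heterogeneous outcomes. The next result shows that the unknown selection equation alone forces the same loss. Its proof is in Appendix A.

**Theorem 5.3.** *Let $X$ be uniform on $[0,1]$, $Y=a+\xi$, and $D=\mathbf 1\{g(X)+\eta\ge0\}$. Here $(\xi,\eta)$ is Gaussian and independent of $X$, with standard marginals and known correlation $0<|\rho|<1$. The constant $a\in[-B,B]$ and the measurable function $g:[0,1]\to[-B,B]$ are unknown. The minimax expected absolute error for $a$ is $n^{-1/2+\Theta(1/\log\log n)}$.*

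## A Proof of Theorem 5.3

The upper bound follows from Theorem 4.1. For the lower bound, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\beta=\rho/\sqrt{1-\rho^2}$ and $U=(T-\rho Y)/\sqrt{1-\rho^2}$. At type $0$, the variables $Y$ and $U$ are independent standard normals, and $D=\mathbf 1\{U\ge-\beta Y\}$.

**Step 1 (An almost invisible shift).** Let $e_k(v)=\sum_{j<k}v^j/j!$. For a small constant $b>0$, define
$$P(x)=\frac x\beta\int_0^{b\sqrt k}e_k(xu)e^{-u^2/2}\,du,\qquad q(u)=P'(-u)+uP(-u),\qquad p=Y-q(U).$$
Differentiation shows that $\int_{-x}^\infty q\phi=\phi(x)P(x)$. Hence $\mathbb E_0p=0$. Also $\deg p\le k+1$, and Gaussian moment bounds give $\|p\|_2\lesssim1$.

Write $x=\beta y$. Since $\Phi(x)=\phi(x)\int_0^\infty e^{xu-u^2/2}du$,
$$\mathbb E_0[Dp\mid Y=y]=y\Big[\Phi(x-b\sqrt k)+\phi(x)\int_0^{b\sqrt k}\big(e^{xu}-e_k(xu)\big)e^{-u^2/2}du\Big].$$
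We have $|e^v-e_k(v)|\le|v|^ke^{\max(v,0)}/k!$, and $\phi^2/\Phi$ is bounded. So the second term in brackets has size at most $C\sqrt{\Phi(x)}\,|xb\sqrt k|^k/k!$. By (14), for $b$ small enough,
$$\kappa(p)^2\le C\,\mathbb E_0\frac{\mathbb E_0[Dp\mid Y]^2}{\Phi(\beta Y)}\le C\,\mathbb E_0\Big[Y^2\Phi(\beta Y-b\sqrt k)+\frac{Y^2(\beta Yb\sqrt k)^{2k}}{k!^2}\Big]\le Ce^{-2ck}.$$
We may take $c\le1$.

**Step 2 (Two populations).** The derivatives $\partial_t^j\Lambda_w|_{w=0}$ with $j\ge1$ span the mean-zero polynomials in $U$, and $\partial_a\Lambda_w|_{w=0}=Y-\beta U$. Hence $\mathcal L_p=\partial_a+\mathcal L$, where $\mathcal L$ involves only $\partial_t$ and has no constant term.

Take $k=\lfloor\log n/(8\log\log n)\rfloor$. Apply the construction in Lemma 4.7 to $\mathcal L$, with $K=6(k+1)$. For large $n$ it gives a signed measure $\nu$ on $[-B,B]$ of total mass zero, with
$$\|\nu\|\le n^{3/8},\qquad\Big\|\int\Lambda_{(0,t)}\,d\nu(t)-\mathcal L\Lambda_w\big|_{w=0}\Big\|_2\le e^{-k}.$$
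Let $\varepsilon=c'n^{-1/2}e^{ck}$, so that $\varepsilon(1+\|\nu\|)\le e^{-k}$ for large $n$. Put
$$\pi_0=(1-\varepsilon\|\nu\|)\delta_0+\varepsilon|\nu|,\qquad\pi_1=\pi_0+\varepsilon\nu.$$

Compare $a=0$, $t\sim\pi_0$ with $a=\varepsilon$, $t\sim\pi_1$. The two densities of $Z$ differ by
$$\int(\Lambda_{(\varepsilon,t)}-\Lambda_{(0,t)})\,d\pi_1+\varepsilon\int\Lambda_{(0,t)}\,d\nu=\varepsilon p+O(\varepsilon e^{-k})\qquad\text{in }L^2.$$
Here we used that $w\mapsto\Lambda_w$ is twice continuously differentiable into $L^2$, and that $\|\pi_1-\delta_0\|\le3e^{-k}$. As in Lemma 4.7, the observed laws have $\chi^2$-divergence at most $C\varepsilon^2e^{-2ck}$. This is at most $1/n$ for small $c'$.

**Step 3 (Making the threshold a function of $X$).** Split $[0,1]$ into $n^3$ equal cells. Under hypothesis $i\in\{0,1\}$, let $g$ be constant on each cell, with independent values drawn from $\pi_i$. With probability at least $1-1/n$, the sample points lie in distinct cells. Given such points, the censored outcomes are independent draws from the corresponding law of Step 2.

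The two mixtures are therefore within total variation $1/\sqrt2+1/n$, while their values of $a$ differ by $\varepsilon$. Le Cam's argument gives minimax error at least $c\varepsilon$. ∎
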